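# The response of a linear perceptron with noisy inputs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krogh found by summing diagrams that fast input noise of variance $\gamma$ changes the response function of a large linear perceptron in the same way as a weight decay $\alpha\gamma$, where $\alpha$ is the load. A short proof is given, including the corrections of first order in the correlation time of the noise. The components of the patterns and of the exponentially correlated noise are assumed to be independent and centred, and to obey Lindeberg's condition. The number of inputs is sent to infinity first. Removing one pattern gives a closed equation for the response, valid for every correlation time, and Gronwall's inequality shows that the limit exists. The relaxation times, and the learning error under weight or output noise, are deduced.

## 1. Introduction

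Noise on the inputs of a network tends to keep its weights small. For the linear perceptron this was made quantitative by Krogh [1], building on the noiseless theory of [2]. The main result of [1] is that fast input noise enters the averaged response function as an extra weight decay. The aim here is to prove this without diagrams.

There are $N$ inputs and $p$ examples $(\xi^\mu,\zeta^\mu)$, with $p/N\to\alpha\in(0,\infty)$. At time $t\ge0$ the unit receives the noisy patterns

$$x_\mu(t)=N^{-1/2}\big(\xi^\mu+\epsilon^\mu(t)\big)\in\mathbb R^N. \tag{1}$$

With the learning rate absorbed in the unit of time, the weights start at zero and obey

$$\dot w=-(A(t)+\lambda)w+\sum_\mu\zeta^\mu x_\mu(t)+\eta(t),\qquad A(t)=\sum_\mu x_\mu(t)x_\mu(t)^{\mathsf T}. \tag{2}$$

Here $\lambda$ is the weight decay and $\eta$ represents noise on the weights or the output. Two assumptions are made throughout.

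(i) The variables $\xi_i^\mu$ and the measurable processes $\epsilon_i^\mu(\cdot)$ are all independent and centred, with

$$\mathbb E(\xi_i^\mu)^2=\sigma^2>0,\qquad \mathbb E\,\epsilon_i^\mu(t)\epsilon_i^\mu(s)=\gamma e^{-\Delta|t-s|},\qquad \gamma,\Delta\ge0. \tag{3}$$

(ii) Lindeberg's condition holds: for every $b>0$, as $N\to\infty$,

$$L_N(b)=\sup_{\mu,t}\sum_i\mathbb E\big[x_{\mu i}(t)^2\,;\,x_{\mu i}(t)^2>b\big]\to0. \tag{4}$$

Condition (ii) is automatic if the $\xi_i^\mu$ have one fixed distribution and the $\epsilon_i^\mu(t)$ another. Some such condition is implicit in [1], since components that vanish with probability $1-N^{-3}$ could satisfy (i) and yet give $A=0$ with probability tending to one.

It will be shown that, as $N\to\infty$ and then $\Delta\to\infty$, the response function at bounded frequencies is that of a noiseless perceptron with extra weight decay $\ell_*$ and pattern variance $v_*$, where

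$$\ell_*=\alpha\gamma\Big(1-\frac{\sigma^2+\gamma/2}{\Delta}\Big),\qquad v_*=\frac{\sigma^2}{1+\gamma/\Delta}. \tag{5}$$

The error is $O(\Delta^{-2})$. For $\sigma^2=1$ this is the conclusion of section 3.3 and appendix B of [1].

The leading term $\alpha\gamma$ can be guessed by averaging $A(t)$ over the noise, as in the usual link between noise and regularization [3]. That average does not depend on $\Delta$, however, and at $\Delta=0$ the noise produces no weight decay. The only earlier derivation of (5) that I know is the formal expansion in [1].

For $\gamma=0$ the result is the Marchenko–Pastur law [4]. The shortest published proof that I know is Yaskov's [5], and two standard ideas are taken from it: removing one pattern, and comparing quadratic forms with traces. Applied to dynamics, the first is the cavity method [6, 7]. Rigorous dynamical theories for a fixed data matrix are given in [8, 9]; they cover nonlinear models and need much more machinery. Closed equations for time-dependent Gaussian couplings go back to Kraichnan [10]; see also [11, 12]. The use of Gronwall's inequality for mean-field limits is classical [13].

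## 2. The response function

Put $C(t)=\sigma^2+\gamma e^{-\Delta|t|}$ and $c=C(0)$. The response of (2) at time $t$ to an impulse at time $s\le t$ is $e^{-\lambda(t-s)}U(t,s)$, where

$$\partial_tU(t,s)=-A(t)U(t,s),\qquad U(s,s)=I. \tag{6}$$

Differential equations are understood in integrated form. Since $A(t)$ is positive semidefinite, $\|U(t,s)\|\le1$ in operator norm.

Below, $M$ is any real non-random matrix with $\|M\|\le1$. Only $M=I$ is needed to find the response function; other choices serve to show that it is diagonal. The notation $X\approx Y$ means that $\mathbb E|X-Y|\to0$ as $N\to\infty$, uniformly in $\mu$, $M$ and the time arguments as long as $t-s$ is bounded.

*Two tools.* Let $\tilde U$ be the propagator of another positive semidefinite $\tilde A(t)$. Differentiating $U(t,r)\tilde U(r,s)$ with respect to $r$ gives Duhamel's formula,

$$U(t,s)=\tilde U(t,s)-\int_s^tU(t,r)\,[A(r)-\tilde A(r)]\,\tilde U(r,s)\,dr. \tag{7}$$

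If $A-\tilde A$ is also positive semidefinite, it follows that

$$\big|\operatorname{tr}[U(t,s)-\tilde U(t,s)]M\big|\le\int_s^t\operatorname{tr}[A(r)-\tilde A(r)]\,dr. \tag{8}$$

The second tool is a law of large numbers, checked in appendix A:

$$x_\mu(t)^{\mathsf T}Mx_\mu(u)\approx C(t-u)\,N^{-1}\operatorname{tr}M. \tag{9}$$

In particular $|x_\mu(t)|^2\approx c$. Now shorten $x_\mu(t)$ to length $\sqrt c$ whenever it is longer. By (8), this changes $N^{-1}\operatorname{tr}UM$ by at most $N^{-1}\sum_\mu\int_s^t(|x_\mu(r)|^2-c)_+\,dr\approx0$. If $n$ is the larger of $|x_\mu(t)|^2$ and $|x_\mu(u)|^2$, the left side of (9) changes by at most $n(1-c/n)_+=(n-c)_+\approx0$. So (9) survives, different patterns remain independent, and it may be assumed that $|x_\mu(t)|^2\le c$.

*Removing one pattern.* Define

$$g_M(t,s)=\frac1N\operatorname{tr}U(t,s)M,\qquad h_M(t,s,u)=\frac1N\sum_\mu x_\mu(t)^{\mathsf T}U(t,s)Mx_\mu(u), \tag{10}$$

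and drop the subscript when $M=I$. Then $|g_M|\le1$, and $|h_M|\le cp/N\le2\alpha c$ for large $N$. Equation (6) gives

$$g_M(t,s)=N^{-1}\operatorname{tr}M-\int_s^th_M(r,s,r)\,dr. \tag{11}$$

Let $U_\mu$ be the propagator with pattern $\mu$ omitted, and write $x=x_\mu$. By (7),

$$\begin{aligned}x(t)^{\mathsf T}U(t,s)Mx(u)={}&x(t)^{\mathsf T}U_\mu(t,s)Mx(u)\\&-\int_s^t\big[x(t)^{\mathsf T}U(t,r)x(r)\big]\big[x(r)^{\mathsf T}U_\mu(r,s)Mx(u)\big]\,dr.\end{aligned} \tag{12}$$

As $U_\mu$ is independent of $x$, (9) applies conditionally to the matrix $U_\mu M$. By (8), its normalized trace is within $c(t-s)/N$ of $g_M$. Hence

$$x(r)^{\mathsf T}U_\mu(r,s)Mx(u)\approx C(r-u)g_M(r,s)\qquad(s\le r\le t).$$

The first bracket in (12) is bounded by $c$, so this replacement can also be made under the integral. Summing over $\mu$ and dividing by $N$ closes the equations:

$$h_M(t,s,u)\approx\alpha C(t-u)g_M(t,s)-\int_s^th(t,r,r)\,C(r-u)\,g_M(r,s)\,dr. \tag{13}$$

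*The limit.* Take two independent perceptrons of sizes $N$ and $N'$ with the same $\alpha$ and $C$, and mark the second by primes. Let $d(\theta)$ be the supremum of $\mathbb E|h(t,s,u)-h'(t,s,u)|$ over $0\le t-s\le\theta$ and all $u$. By (11), $\mathbb E|g(t,s)-g'(t,s)|\le\int_0^{t-s}d(r)\,dr$. Subtract the two versions of (13), using $hg-h'g'=(h-h')g+h'(g-g')$. For $\theta\le\theta_0$ this gives

$$d(\theta)\le o(1)+(\alpha c+c+2\alpha c^2\theta_0)\int_0^\theta d(r)\,dr. \tag{14}$$

By Gronwall's inequality, $d(\theta_0)\to0$ as $N,N'\to\infty$.

Thus $\mathbb Eh$ is a Cauchy sequence, with some limit $H$. Independence gives $\mathbb E|h-\mathbb Eh'|\le\mathbb E|h-h'|$, so $h\approx H$. The second perceptron may be a time-shifted copy of the first, so $H$ is unchanged by a common shift of its arguments. Put

$$K(t)=H(t,0,0)/\alpha,\qquad R(t)=1-\int_0^tH(r,0,r)\,dr.$$

Then $g(t,s)\approx R(t-s)$, and $|R|\le1$, $|\dot R|\le\alpha c$, $|K|\le c$. The cases $u=s$ and $u=t$ of (13) become

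$$K=CR-K*(CR),\qquad -\dot R=\alpha cR-\alpha\,(CK)*R, \tag{15}$$

where products are pointwise and $*$ is convolution on $[0,t]$.

The response function at $z=\lambda-\mathrm i\omega$ is $G(z)=\int_0^\infty e^{-zt}R(t)\,dt$, for $\operatorname{Re}z>0$. Multiplication by $e^{-\Delta t}$ shifts a Laplace transform by $\Delta$. With $\hat K$ the transform of $K$, equations (15) therefore read

$$\big(1-\hat K(z)\big)\big(1+\sigma^2G(z)+\gamma G(z+\Delta)\big)=1,$$

$$1-zG(z)=\alpha\big[\sigma^2\big(1-\hat K(z)\big)+\gamma\big(1-\hat K(z+\Delta)\big)\big]G(z).$$

Eliminating $\hat K$ leaves

$$\boxed{\ \frac1{G(z)}=z+\frac{\alpha\sigma^2}{1+\sigma^2G(z)+\gamma G(z+\Delta)}+\frac{\alpha\gamma}{1+\sigma^2G(z+\Delta)+\gamma G(z+2\Delta)}\ } \tag{16}$$

*The average is diagonal.* Let $f(\theta)$ be the supremum of $\mathbb E|g_M(t,s)|$ over $0\le t-s\le\theta$ and traceless $M$. Equations (11) and (13) give $f(\theta)\le o(1)+\text{const}\int_0^\theta f(r)\,dr$ on bounded intervals, so $g_M\approx0$ for traceless $M$. This and $g\approx R$ hold for the original, unshortened inputs too. Choosing $M=\frac12(\mathbb EU-(\mathbb Eg)I)^{\mathsf T}$ gives

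$$N^{-1}\sum_{ij}(\mathbb EU_{ij}-\delta_{ij}\mathbb Eg)^2=2\,\mathbb Eg_M\to0.$$

This completes the proof of the following statement.

**Theorem 1.** *Under (i) and (ii), for any fixed $\gamma,\Delta\ge0$, there is a non-random function $R$ such that, as $N\to\infty$,*

$$\mathbb E\Big|\frac1N\operatorname{tr}U(t,s)-R(t-s)\Big|\to0,\qquad\frac1N\sum_{ij}\big(\mathbb EU_{ij}(t,s)-R(t-s)\delta_{ij}\big)^2\to0,$$

*uniformly for bounded $t-s$. Its Laplace transform $G$ satisfies (16) for $\operatorname{Re}z>0$.*

Since $\|U\|\le1$, both limits pass to Laplace transforms by dominated convergence. For identically distributed components, all diagonal entries of $\mathbb EU$ are equal, as are all off-diagonal ones, so the convergence holds entry by entry.

## 3. Learning with noise

### 3.1. Weight and output noise

These two kinds of noise are additive, so they leave the response unchanged. Take $\gamma=0$. Given the training set, $\eta$ is then centred with covariance $2TA^k\delta(t-t')$, where $k=0$ for weight noise. For output noise $k=1$, because white noise on target $\mu$ enters (2) multiplied by $x_\mu$.

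Along an eigenvector of $A$ with eigenvalue $a$, equation (2) is scalar. For $\lambda>0$ the variance of that component of $w$ increases to

$$2Ta^k\int_0^\infty e^{-2(a+\lambda)t}\,dt=\frac{Ta^k}{a+\lambda}. \tag{17}$$

Different eigendirections are uncorrelated, so (17) contains both fluctuation–response relations of [1].

### 3.2. Input noise

Suppose that $\gamma=0$ or $\Delta>c$, and define

$$\ell(z)=\frac{\alpha\gamma}{1+\sigma^2G(z+\Delta)+\gamma G(z+2\Delta)},\qquad v(z)=\frac{\sigma^2}{1+\gamma G(z+\Delta)}. \tag{18}$$

If $\gamma=0$ these are $0$ and $\sigma^2$. If $\Delta>c$, the bound $|G(z)|\le1/\operatorname{Re}z$ shows that both denominators have positive real part. In either case $y=(z+\ell)/v$ is analytic for $\operatorname{Re}z>0$ and avoids $(-\infty,0]$.

Equation (16) now says that $vG$ is a solution $m$ of

$$\frac1m=y+\frac\alpha{1+m},\qquad\text{that is,}\qquad ym^2+(y+\alpha-1)m-1=0.$$

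For $y>0$ the only positive solution is

$$m(y)=\frac{1-\alpha-y+\sqrt{y+a_+}\sqrt{y+a_-}}{2y},\qquad a_\pm=(1\pm\sqrt\alpha)^2. \tag{19}$$

With principal square roots this is analytic off $(-\infty,0]$. For large real $z$ both $y$ and $vG$ are positive, because $zG(z)\to R(0)=1$. By analytic continuation, the identity

$$G(z)=\frac1{v(z)}\,m\Big(\frac{z+\ell(z)}{v(z)}\Big) \tag{20}$$

holds for all $\operatorname{Re}z>0$.

It remains to expand (18). Since $|R(t)-1|\le\alpha ct$, the value $G(z+j\Delta)$ is within $\alpha c/\Delta^2$ of $1/(z+j\Delta)$ for $j=1,2$. Uniformly in $\operatorname{Re}z>0$, therefore,

$$\ell(z)=\alpha\gamma\Big(1-\frac{\sigma^2}{z+\Delta}-\frac{\gamma}{z+2\Delta}\Big)+O(\Delta^{-2}),\qquad v(z)=\frac{\sigma^2}{1+\gamma/(z+\Delta)}+O(\Delta^{-2}). \tag{21}$$

These are the frequency-dependent terms in equation (B5) of [1]. For bounded $z$ they equal $\ell_*$ and $v_*$ up to $O(\Delta^{-2})$. If $\gamma>0$ and $\Delta$ is large, the argument of $m$ in (20) then stays in a compact subset of the open right half-plane, on which $m$ is Lipschitz. This proves the main result of [1].

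**Theorem 2.** *Assume (i) and (ii), and let $G$ be the $N\to\infty$ response function of theorem 1. If $\gamma=0$, then $G(z)=\sigma^{-2}m(z/\sigma^2)$. If $\gamma>0$, then as $\Delta\to\infty$ with $\alpha,\sigma,\gamma$ fixed,*

$$G(z)=\frac1{v_*}\,m\Big(\frac{z+\ell_*}{v_*}\Big)+O(\Delta^{-2}),$$

*uniformly on bounded subsets of $\operatorname{Re}z>0$, with $\ell_*$ and $v_*$ given by (5). In the limit, input noise replaces $\lambda$ by $\lambda+\alpha\gamma$ in the response function.*

The estimate is uniform up to the imaginary axis, so it includes $\lambda\downarrow0$. Moreover, the functions $R$ are bounded and Lipschitz uniformly in $\Delta$, so convergence of their transforms implies $R(t)\to e^{-\alpha\gamma t}R_{\gamma=0}(t)$. A weight decay of $-\alpha\gamma$ thus restores the noiseless response in this limit.

## 4. Relaxation times

In this section and the next, $\gamma=0$ and $\sigma^2=1$. Let $\rho_N$ be the mean eigenvalue distribution of $A$. Theorem 1 says that $\int e^{-ta}\rho_N(da)\to R(t)$. By the continuity theorem for Laplace transforms, $\rho_N$ converges weakly to a probability distribution $\rho$ with $\int\rho(da)/(z+a)=m(z)$. The pole and the cut of (19) give

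$$\rho(da)=(1-\alpha)_+\,\delta_0(da)+\frac{\sqrt{(a_+-a)(a-a_-)}}{2\pi a}\,\mathbf 1_{[a_-,a_+]}(a)\,da. \tag{22}$$

Following [1], the zero modes are discarded when defining relaxation times. With $\beta=|1-\alpha|$ and $S=\sqrt{(\lambda+a_+)(\lambda+a_-)}$, the remaining response is

$$m_1(\lambda)=m(\lambda)-\frac{(1-\alpha)_+}{\lambda}=\frac{2\min(1,\alpha)}{S+\lambda+\beta}.$$

The mean relaxation time is

$$\tau=-\frac{m_1'(\lambda)}{m_1(\lambda)}=\frac{S+\lambda+1+\alpha}{S(S+\lambda+\beta)}=\frac1{2\lambda}\Big(1+\frac{\lambda-\beta}{S}\Big). \tag{23}$$

It is finite for $\lambda>0$. As $\lambda\downarrow0$ it tends to $\max(1,\alpha)/(1-\alpha)^2$, which diverges at $\alpha=1$. The longest time in the continuous part of (22) is $1/(\lambda+a_-)$.

Both times are determined by the response function. By theorem 2, their values for infinitely fast input noise are obtained by replacing $\lambda$ with $\lambda+\alpha\gamma$.

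## 5. Learning error

Let $\lambda>0$, and let the targets be independent of the patterns, with $\mathbb E\zeta^\mu\zeta^\nu=\delta_{\mu\nu}$. Write $X$ for the matrix with rows $x_\mu^{\mathsf T}$. The error $\hat E$ is the limit of $p^{-1}\mathbb E|\zeta-Xw|^2$ as $t\to\infty$ and then $N\to\infty$.

The noise average of $\zeta-Xw$ tends to $\lambda(XX^{\mathsf T}+\lambda)^{-1}\zeta$, and $XX^{\mathsf T}$ has the same non-zero eigenvalues as $A$. Each eigendirection also contributes $a$ times the variance (17). Hence

$$\hat E=1-\frac1\alpha+\frac1\alpha\int\Big[\frac{\lambda^2}{(a+\lambda)^2}+\frac{Ta^{k+1}}{a+\lambda}\Big]\rho(da). \tag{24}$$

To justify the limit $N\to\infty$, note that the integrand is bounded and continuous apart from a term $Ta$ when $k=1$. For that term, $\int a\,d\rho_N=p/N\to\alpha=\int a\,d\rho$. In terms of $m=m(\lambda)$,

$$\hat E=\frac{\alpha-1}{\alpha}-\frac{\lambda^2}{\alpha}m'+\begin{cases}\dfrac T\alpha(1-\lambda m)&\text{for weight noise,}\\[2mm] T\Big(1-\dfrac\lambda\alpha(1-\lambda m)\Big)&\text{for output noise,}\end{cases} \tag{25}$$

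in agreement with equations (53) and (54) of [1].

The $\lambda$-derivative of the integrand in (24) is

$$\frac{a\,[\,2\lambda-Ta^k(a+\lambda)\,]}{(a+\lambda)^3}.$$

For $T>0$ and $\alpha\ne1$, the error is therefore strictly decreasing on $0<\lambda\le Ta_-^{k+1}/2$, so a small weight decay helps. The restriction on $\alpha$, implicit in the expansion (55) of [1], is needed. At $\alpha=1$, weight noise gives $\hat E=T+(\frac12-T)\sqrt\lambda+O(\lambda)$, which initially increases if $T<\frac12$.

## 6. Conclusion

The proof is short because the propagator is a contraction. This makes the removal of one pattern harmless, and it lets the single inequality (14) give both the existence of the limit and its self-averaging. No diagrams are selected or summed, time is not discretized, and no theorem on random matrices is assumed. The noiseless formula comes from the same argument, without the martingale concentration step and the half-plane resolvent estimates of [5]. (That paper also obtains almost sure convergence, which is not part of the result of [1].)

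The two fractions in (16) take the place of the two families of diagrams in [1], and they are exact for every $\Delta$. At $\Delta=0$ they merge into the noiseless expression with variance $\sigma^2+\gamma$. As $\Delta\to\infty$ the second becomes the weight decay $\alpha\gamma$.

As in [1], the equivalence is derived for the response function. The fluctuations that input noise induces in the weights have not been estimated.

## Appendix A. Quadratic forms

Relation (9) is a two-time form of a standard estimate (compare proposition 2.1 of [5]). Write $x=x_\mu(t)$ and $y=x_\mu(u)$ for the original inputs. The pairs $(x_i,y_i)$ are independent and centred, with $\mathbb Ex_i^2=\mathbb Ey_i^2=c/N$ and $\mathbb Ex_iy_i=C(t-u)/N$.

Since $\sum_{ij}M_{ij}^2\le N$, the off-diagonal part satisfies

$$\mathbb E\Big(\sum_{i\ne j}M_{ij}x_iy_j\Big)^2=\frac1{N^2}\sum_{i\ne j}\big(c^2M_{ij}^2+C(t-u)^2M_{ij}M_{ji}\big)\le\frac{2c^2}N. \tag{A1}$$

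What remains is $\sum_iM_{ii}(Z_i-\mathbb EZ_i)$, where $Z_i=x_iy_i$ and $|M_{ii}|\le1$. Split each $Z_i$ according to whether $|Z_i|\le b$, and centre the two parts separately. The sum of the small parts has variance at most $b\sum_i\mathbb E|Z_i|\le bc$. Since $|Z_i|\le\max(x_i^2,y_i^2)$, the sum of the large parts has mean modulus at most $4L_N(b)$. Altogether,

$$\mathbb E\big|x^{\mathsf T}My-C(t-u)N^{-1}\operatorname{tr}M\big|\le c\sqrt{2/N}+\sqrt{bc}+4L_N(b). \tag{A2}$$

Letting $N\to\infty$ and then $b\to0$ proves (9).
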